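# Lebesgue constants for interpolation by zonal function networks on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\phi$ be an activation function whose Legendre coefficients on $\mathbb S^q$ are positive and comparable with $(\ell+1)^{-\beta}$, where $\beta>q$. We study, in the uniform norm, interpolation by networks $\sum_\xi a_\xi\phi(x\cdot\xi)$ at $N$ quasi-uniform sites. If the differences of the coefficients decay regularly, then the Lebesgue constants are bounded for every real $\beta>q$, and interpolation attains the optimal order of approximation up to smoothness $\beta$. Suppose next that $q\ge2$ and that the coefficients agree with such a regular sequence up to a factor $1+O(\ell^{-q/4})$. Then the Lebesgue constants are bounded if and only if the degree of $L^1$ polynomial approximation of $\phi$ is $O(n^{-\beta})$.

For $q\ge 2$ we also find the exact order of the Lebesgue constants for Wendland's functions with a fixed support radius less than 2. Those designed for $\mathbb R^{q+1}$ give bounded constants on $\mathbb S^2$ and $\mathbb S^3$, and unbounded constants on every higher-dimensional sphere. Finally, for Wendland's functions in $\mathbb R^q$ with $q\ge3$ odd, the Lebesgue constants of uniform grids in a sufficiently large cube have exact order $\sqrt N$. Thus the general bound of De Marchi and Schaback is attained by standard kernels in three dimensions.

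*Keywords:* Zonal function networks; Lebesgue constants; Spherical basis functions; Wendland functions; Quadrature formulas

## 1. Introduction

This paper asks when interpolation by a zonal function (ZF) network is as good, in the uniform norm, as the best network with the same centers. We recall the approximation problem in Section 1.1 and the known stability results in Section 1.2. Our contribution is outlined in Section 1.3. Throughout, $q\ge1$ is an integer, $\mathbb S^q$ is the unit sphere of $\mathbb R^{q+1}$, and integrals over $\mathbb S^q$ are taken with respect to surface measure.

### 1.1. Zonal function networks

A ZF network with activation function $\phi:[-1,1]\to\mathbb R$ and a finite set of centers $\mathcal C\subset\mathbb S^q$ is a function $x\mapsto\sum_{\xi\in\mathcal C}a_\xi\phi(x\cdot\xi)$. Mhaskar [10] considered activation functions whose Legendre coefficients decay regularly like $\ell^{-\beta}$. He discretized an integral representation of the target function with the quadrature formulas of [12]. For targets of smoothness $\gamma\le\beta$, this gives networks with error $O(\delta^\gamma)$, where $\delta$ is the mesh norm of $\mathcal C$. For quasi-uniform centers this order is optimal in the sense of widths. Other non-interpolatory constructions appear in [6, 11].

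When all the coefficients are positive, one can simply interpolate. One of the reasons given in [10] for not doing so was the absence of good uniform estimates for interpolation when smoothness is also measured in the uniform norm. Hilbert space methods give sharp results in $L^2$ (see [13, 15]), but passing from these to the uniform norm costs a factor $\delta^{-q/2}$. The question is whether this loss really occurs.

### 1.2. Lebesgue constants

The error of interpolation is at most $1+\Lambda$ times the error of best uniform approximation, where $\Lambda$ is the Lebesgue constant. De Marchi and Schaback [5] proved that $\Lambda=O(\sqrt N)$ for $N$ quasi-uniform sites in a Euclidean domain, provided that the Fourier transform of the kernel is comparable with a negative power. Their experiments suggested that $\Lambda$ is in fact bounded for such kernels.

Hangelbroek, Narcowich and Ward [8, 9], adapting an argument of Matveev, proved boundedness on compact manifolds for Sobolev kernels of integer order and for polyharmonic kernels. Applications to quadrature are given in [7]. Bejancu [2] treated cardinal interpolation with Matérn kernels of integer order.

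The proofs in [8, 9] use an energy given by a differential operator, which can be split among regions of the manifold. They do not apply to fractional orders, to the general class of [10], or to Wendland's compactly supported functions. To our knowledge, the order of the Lebesgue constants at scattered sites has remained unknown in these cases.

### 1.3. Objectives of the present paper

We first prove that the Lebesgue constants at quasi-uniform sites are bounded for every activation function in the class of [10] with positive coefficients and $\beta>q$. We then show that the two-sided power bound alone is not enough. For $q\ge2$, within a class of perturbations of the regular functions, stability is equivalent to an $L^1$ estimate for the dyadic pieces of $\phi$. An estimate of this kind is also the basis of the construction in [10].

Wendland's functions lie on both sides of this criterion. Such a function has a singularity at its center, which determines $\beta$, and another along the edge of its support. The second one does not affect the Sobolev space associated with the kernel. However, the edges belonging to many centers can pass close to one point, and their contributions then add up. We compute the resulting growth on all spheres of dimension at least two. On uniform grids in $\mathbb R^3$, the same effect produces the full factor $\sqrt N$.

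The upper bounds rest on a weighted energy estimate in the manner of Agmon [1]. We use polynomial weights, and replace locality of the energy by finite speed of wave propagation, as in [4]. For the lower bounds on the sphere, we use the quadrature construction of [10] to produce data on which interpolation behaves badly.

Section 2 contains notation and known facts. The theorems are stated in Section 3 and proved in Section 4.

## 2. Notations and background

We write $d(x,y)$ for geodesic distance, $\Delta^*$ for the Laplace–Beltrami operator, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb S^q)$. For a finite set $\mathcal C\subset\mathbb S^q$ with $N\ge2$ points, the mesh norm, separation and mesh ratio are
$$
\delta=\max_{x}\min_{\xi\in\mathcal C}d(x,\xi),\qquad \eta=\min_{\xi\ne\zeta}d(\xi,\zeta),\qquad \rho=\delta/\eta .
$$
A family of sets is *quasi-uniform* if $\rho\le\rho_0$ for a fixed $\rho_0$.

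The letter $c$ denotes positive constants that may depend on $q$, the activation functions and the exponents involved. They may also depend on $\rho_0$ when the condition $\rho\le\rho_0$ is assumed, but not otherwise on $\mathcal C$. The notation $A\sim B$ means that $A\le cB$ and $B\le cA$. For quasi-uniform sets, $N\sim\delta^{-q}$.

### 2.1. Activation functions and smoothness

Let $f_\ell$ be the component of $f$ in the space of spherical harmonics of degree $\ell$, and let $\Pi_n$ be the space of spherical polynomials of degree at most $n$. Put $\partial_\gamma f=\sum_\ell(\ell+1)^\gamma f_\ell$.

For a function $\Psi$ on $[-1,1]$, we write $\|\Psi\|_p$ for the norm of $y\mapsto\Psi(x\cdot y)$, which is independent of $x$. We put
$$
\Psi*f(x)=\int\Psi(x\cdot y)f(y)\,dy,
$$
and define convolution with a measure in the same way. The Legendre coefficients are normalized by $(\Psi*f)_\ell=\hat\Psi(\ell)f_\ell$.

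Let $\beta>q$. We say that $\phi$ has *order* $\beta$ if $\hat\phi(\ell)\sim(\ell+1)^{-\beta}$ for all $\ell\ge0$. We say that it is *regular* if, in addition, the forward differences satisfy
$$
|\Delta^r\hat\phi(\ell)|\le c(\ell+1)^{-\beta-r},\qquad 1\le r\le q+1. \tag{2.1}
$$

For $\phi$ of order $\beta$, put $D_\phi f=\sum_\ell\hat\phi(\ell)^{-1}f_\ell$. The matrix $(\phi(\xi\cdot\zeta))$ is positive definite, so there is a unique network with centers $\mathcal C$ that agrees with $f$ on $\mathcal C$. We denote it by $I_\phi f=\sum_\xi f(\xi)\chi_\xi$, and set
$$
E_\phi f=f-I_\phi f,\qquad \Lambda(\phi,\mathcal C)=\max_x\sum_{\xi\in\mathcal C}|\chi_\xi(x)| .
$$

### 2.2. Polynomial operators and quadrature

Fix a nonincreasing $C^\infty$ function $h$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$
\sigma_jf=\sum_\ell h(\ell/2^j)f_\ell,\qquad \tau_0=\sigma_0,\qquad \tau_j=\sigma_j-\sigma_{j-1}\quad(j\ge1).
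$$
These operators act on functions on $[-1,1]$ through their Legendre coefficients.

Parts (a) and (b) of the next proposition follow from [10,  Lemma 4.1 and Theorem 3.3]. The existence statement in (c) is from [12], and the bound on the weights is from [10, Theorem 3.3].

**Proposition 2.1.**

(a) *Let $j\ge1$. Suppose that $\hat\Psi\ge0$ is supported in $[2^{j-1},2^{j+1}]$ and that $|\Delta^r\hat\Psi|\le2^{-jr}$ for $0\le r\le q+1$. Then $|\Psi(\cos\theta)|\le c2^{jq}(1+2^j\theta)^{-q-1}$.*

(b) *If a positive measure $\mu$ gives mass at most $b$ to every cap of radius $2^{-j}$, then*
$$
\int|P|^p\,d\mu\le cb2^{jq}\|P\|_p^p,\qquad P\in\Pi_{2^{j+2}},\quad 1\le p<\infty .
$$

(c) *There is $c_0>0$ such that, whenever $n\ge0$ and $2^n\delta\le c_0$, the set $\mathcal C$ carries weights $W_\xi\ge0$ that integrate $\Pi_{2^{n+4}}$ exactly. The weights in any cap of radius $2^{-n}$ have sum at most $c2^{-nq}$.*

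Part (a) implies that the operators $\tau_j$ are uniformly bounded on $L^p$ for $1\le p\le\infty$, and that
$$
\|\tau_jf\|_p\le c2^{-j\gamma}\|\partial_\gamma f\|_p. \tag{2.2}
$$
For a regular $\phi$ it also gives the upper bounds in
$$
|\tau_j\phi(\cos\theta)|\le c2^{j(q-\beta)}(1+2^j\theta)^{-q-1},\qquad \|\tau_j\phi\|_1\le c2^{-j\beta},\qquad \tau_j\phi(1)\ge c2^{j(q-\beta)} . \tag{2.3}
$$
The lower bound follows from positivity of the coefficients. Applying (a) to the dyadic pieces of $1/\hat\phi$ and summing, we obtain, again for regular $\phi$,
$$
\|D_\phi\sigma_jf\|_p\le c2^{j\beta}\|f\|_p . \tag{2.4}
$$

## 3. Main results

We begin with regular activation functions.

**Theorem 3.1.** *Let $\phi$ be regular of order $\beta>q$, and let $1\le p\le\infty$.*

(a) *For every finite set $\mathcal C$ with at least two points, $\Lambda(\phi,\mathcal C)\le c\rho^{\beta/2}$.*

(b) *With constants independent of $\rho$,*
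$$
\|E_\phi f\|_p\le c\delta^\beta\|D_\phi f\|_p, \tag{3.1}
$$
*and $\|E_\phi f\|_\infty\le c\delta^\gamma\|\partial_\gamma f\|_\infty$ for $\beta/2<\gamma<\beta$.*

(c) *If $\rho\le\rho_0$, then $\|\chi_\xi\|_1\le c\delta^q$ for all $\xi\in\mathcal C$, and*
$$
\|E_\phi f\|_p\le c\delta^\gamma\|\partial_\gamma f\|_p,\qquad q/p<\gamma<\beta . \tag{3.2}
$$

Condition (2.1) holds whenever $\ell^\beta\hat\phi(\ell)$ has a complete asymptotic expansion in powers of $1/\ell$. The Matérn kernels of the sphere,
$$
\hat\phi(\ell)=(b+\ell(\ell+q-1))^{-\beta/2},\qquad b>0,
$$
are therefore regular for every real $\beta>q$.

For non-integer $\alpha>0$, the coefficients of $(1-t)^\alpha$ are a nonzero constant multiple of
$$
\Gamma(\ell-\alpha)/\Gamma(\ell+\alpha+q); \tag{3.3}
$$
see [10, Section 3]. After a choice of sign and the addition of a polynomial, this function is regular of order $q+2\alpha$.

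Theorem 3.1 also yields weighted quadrature formulas. Given a weight function $v$, assign to the node $\xi$ the weight $\int v\chi_\xi$. For arbitrary nodes, the error in computing $\int fv$ is at most $c\delta^\beta\|v\|_{p'}\|D_\phi f\|_p$, where $1/p+1/p'=1$. For quasi-uniform nodes and bounded $v$, the weights are $O(\delta^q)$. They then satisfy the condition on caps that is assumed in [10, Theorem 1.1].

Our second theorem is a criterion that applies when (2.1) may fail.

**Theorem 3.2.** *Let $q\ge2$, let $G$ be regular of order $\beta>q$, and let $\phi$ have positive coefficients satisfying*
$$
|\hat\phi(\ell)-\hat G(\ell)|\le c(\ell+1)^{-\beta-s} \tag{3.4}
$$
*for some $s>0$. Let $\max(0,q/2-2s)\le\kappa\le q/2$. The following are equivalent.*

(a) *$\|\tau_j\phi\|_1\le c2^{j(\kappa-\beta)}$ for all $j\ge0$.*

(b) *For each $\rho_0$, all sets with $\rho\le\rho_0$ satisfy $\Lambda(\phi,\mathcal C)\le c\delta^{-\kappa}$.*

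(c) *There is a quasi-uniform sequence $\{\mathcal C_m\}$, with mesh norms $\sim2^{-m}$, such that $\Lambda(\phi,\mathcal C_m)\le c2^{m\kappa}$.*

*If $s\ge q/4$ and these conditions hold with $\kappa=0$, then, for $\rho\le\rho_0$,*
$$
\|E_\phi f\|_\infty\le c\delta^\gamma\|\partial_\gamma f\|_\infty,\qquad 0<\gamma<\beta . \tag{3.5}
$$

Condition (a) says that the distance in $\|\cdot\|_1$ from $\phi$ to the polynomials of degree $n$ is $O(n^{\kappa-\beta})$. For $s\ge q/4$, stability is thus a property of the activation function alone. If it fails, no choice of a quasi-uniform sequence as in (c) restores it.

We apply these ideas to Wendland's functions [17, Chapter 9]. For integers $d\ge1$ and $k\ge0$, they are defined by
$$
\mathcal W_{d,k}=\mathcal I^k\big[(1-r)_+^{\lfloor d/2\rfloor+k+1}\big],\qquad \mathcal Ig(r)=\int_r^\infty tg(t)\,dt .
$$
For example, $\mathcal W_{3,1}$ is a multiple of $(1-r)_+^4(4r+1)$. The function $\mathcal W_{d,k}(|x|)$ is positive definite on $\mathbb R^d$. On $[0,1]$, $\mathcal W_{d,k}$ is a polynomial whose lowest odd power is exactly $r^{2k+1}$. Its zero at $r=1$ has exact order
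$$
\nu=\lfloor d/2\rfloor+2k+1. \tag{3.6}
$$

**Theorem 3.3.** *Let $q\ge2$, $d\ge q+1$, $k\ge0$ and $0<r_0<2$ be fixed, and let $\phi(x\cdot y)=\mathcal W_{d,k}(|x-y|/r_0)$. For every set of $N$ sites on $\mathbb S^q$ with $\rho\le\rho_0$,*
$$
\Lambda(\phi,\mathcal C)\sim N^{\kappa/q},\qquad \kappa=\max\big(0,\ q-1-\lfloor d/2\rfloor\big).
$$
*If $\kappa=0$, then (3.5) holds with $\beta=q+2k+1$.*

So the Lebesgue constants are bounded precisely when $d\ge2q-2$. For the usual choice $d=q+1$ we have $\kappa=\lfloor q/2\rfloor-1$, which vanishes only on $\mathbb S^2$ and $\mathbb S^3$. Increasing the smoothness parameter $k$ does not change the exponent.

The effect is strongest in Euclidean spaces of odd dimension.

**Theorem 3.4.** *Let $q\ge3$ be odd and $k\ge0$. There is $L_0$ with the following property. For each fixed $L\ge L_0$, interpolation by translates of $\mathcal W_{q,k}(|x|)$ at the $N$ points of $\varepsilon\mathbb Z^q\cap[-L,L]^q$ has Lebesgue constant $\sim\sqrt N$ on $[-L,L]^q$, as $\varepsilon\to0$. The lower bound already holds for the maximum of the Lebesgue function over $[-4,4]^q$.*

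The growth therefore occurs far from the boundary. Bounded grid data can be interpolated by a function of $C^1$ norm $O(1/\varepsilon)$, and $q/2>1$. By the uniform boundedness principle, there is a continuously differentiable function on the cube whose Wendland interpolants are unbounded as $\varepsilon\to0$. In Theorems 3.3 and 3.4 the support radius stays fixed as the sites are refined.

## 4. Proofs

Let $\lambda=(q-1)/2$ and $A=(\lambda^2-\Delta^*)^{1/2}$, so that $Af_\ell=(\ell+\lambda)f_\ell$. We use Sobolev norms scaled to the mesh norm:
$$
J=1+\delta^2A^2,\qquad \|u\|_{(r)}=\|J^{r/2}u\|_2,\qquad |||u|||=\|u\|_{(\beta/2)} .
$$
Fix an integer $m\ge\beta/2$ and put $\vartheta=\beta/(4m)\le1/2$. Uniformly in $\delta\le\pi$, we have $\|u\|_{(2m)}\sim\sum_{i\le2m}\delta^i\|\nabla^iu\|_2$. Hölder's inequality and the addition formula give
$$
|||u|||\le\|u\|_2^{1-\vartheta}\|u\|_{(2m)}^{\vartheta},\qquad \|u\|_\infty\le c\delta^{-q/2}|||u||| . \tag{4.1}
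$$

Put $a=3q/4$. For $K\ge1$ and $x\in\mathbb S^q$, let
$$
\omega_x(y)=\big(1+|x-y|^2/(K\delta)^2\big)^{-a/2}.
$$
Each of the functions $w=\omega_x$ and $w=\omega_x^{-1}$ satisfies
$$
w(y)\le\Big(1+\frac{d(y,z)}{K\delta}\Big)^a w(z),\qquad \delta^i|\nabla^iw|\le cw\quad(i\le2m), \tag{4.2}
$$
with $c$ independent of $K$. Since $2a>q$, we also have $\|\omega_x\|_2\le c(K\delta)^{q/2}$.

The basic estimate is the following. Its unweighted case is the usual Hilbert space estimate; compare [15].

**Proposition 4.1.** *Let $\phi$ have order $\beta$, and let $f=g+\phi*F$ with $|||g|||<\infty$ and $F\in L^2$. Then*
$$
|||wE_\phi f|||\le c\big(|||wg|||+\delta^\beta\|wF\|_2\big) \tag{4.3}
$$
*holds for $w=1$. If $\phi$ is regular, there is $K$, independent of $\mathcal C$, such that (4.3) also holds for all the weights $w=\omega_x^{\pm1}$.*

For the proof, define
$$
B(u,v)=\delta^\beta\sum_\ell\hat\phi(\ell)^{-1}\langle u_\ell,v_\ell\rangle .
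$$
Then $|B(u,v)|\le c|||u|||\,|||v|||$. The next lemma shows that this form is almost invariant under conjugation by the weights.

**Lemma 4.1.** *If $\phi$ is regular and $w=\omega_x^{\pm1}$, then*
$$
|B(w^{-1}u,wv)-B(u,v)|\le cK^{-1/4}|||u|||\,|||v|||,
$$
*where $c$ is independent of $K$.*

**Proof.** Write $R=K\delta$. The operator $U_t=\cos(tA)$ is a contraction on $L^2$. By finite speed of propagation, it enlarges supports by at most $|t|$.

For $t\neq0$, partition the sphere into sets of diameter at most $|t|$ whose $|t|$-neighborhoods have bounded overlap. Let $w_0$ be the infimum of $w$ on one such neighborhood. By (4.2), we have $1\le w/w_0\le(1+3|t|/R)^a$ there. Apply the identity
$$
wU_tw^{-1}-U_t=(w/w_0-1)U_t(w_0/w)+U_t(w_0/w-1)
$$
to functions supported in the corresponding set of the partition. Summation using the bounded overlap gives
$$
\|wU_tw^{-1}-U_t\|_{2\to2}\le c\big((1+3|t|/R)^a-1\big)\le c\big((|t|/R)^{1/2}+(|t|/R)^a\big).
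$$

Now let $H$ range over a bounded subset of $C^{q+1}(\mathbb R)$ consisting of even functions supported in $[-2,2]$. By the Schwarz inequality, its Fourier transform is integrable against $(1+|t|)^a$, with a uniform bound. Fourier inversion yields
$$
\|wH(2^{-j}A)w^{-1}-H(2^{-j}A)\|_{2\to2}\le c\epsilon_j,\qquad \epsilon_j=(2^jR)^{-1/2}+(2^jR)^{-a}. \tag{4.4}
$$

By (2.1), the differences of $1/\hat\phi$ of order $r\le q+1$ are $O((\ell+1)^{\beta-r})$. Joining local interpolating polynomials with a partition of unity, we obtain an even function $b$ with
$$
b(\ell+\lambda)=1/\hat\phi(\ell),\qquad |b^{(r)}(t)|\le c(1+|t|)^{\beta-r}\quad(r\le q+1).
$$
A dyadic decomposition of $b$ gives $D_\phi=\sum_{j\ge0}2^{j\beta}H_j(2^{-j}A)$. Here the $H_j$ are as in (4.4), and for $j\ge1$ they vanish on $[-1/2,1/2]$. The quantity to be estimated is $\sum_j(2^j\delta)^\beta B_j(u,v)$, where
$$
B_j(u,v)=\langle H_j(2^{-j}A)w^{-1}u,wv\rangle-\langle H_j(2^{-j}A)u,v\rangle .
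$$
By (4.4), $|B_j(u,v)|\le c\epsilon_j\|u\|_2\|v\|_2$. Since $\beta>a>1/2$, the terms with $2^j\delta\le1$ contribute at most $cK^{-1/2}\|u\|_2\|v\|_2$.

For $2^j\delta>1$, write
$$
H_j(2^{-j}A)=(2^j\delta)^{-4m}J^m\tilde H_j(2^{-j}A)J^m,\qquad \tilde H_j(t)=H_j(t)\big((2^j\delta)^{-2}+t^2\big)^{-2m}.
$$
The functions $\tilde H_j$ are again as in (4.4), and $\epsilon_j\le2$. By (4.2), $\|w^{\pm1}J^mw^{\mp1}u\|_2\le c\|u\|_{(2m)}$. Hence
$$
|B_j(u,v)|\le c(2^j\delta)^{-4m}\|u\|_{(2m)}\|v\|_{(2m)} .
$$
Interpolating between the two bounds for $B_j$ with parameter $\vartheta\le1/2$, we get
$$
(2^j\delta)^\beta|B_j(u,v)|\le c\epsilon_j^{1/2}|||u|||\,|||v|||\le c(2^j\delta K)^{-1/4}|||u|||\,|||v||| .
$$
Summing over these $j$ completes the proof. $\square$

**Proof of Proposition 4.1.** We first verify the familiar inequality
$$
|||v|||^2\le cB(v,v)\qquad\text{if } v=0 \text{ on }\mathcal C. \tag{4.5}
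$$
It suffices to show that $\|v\|_2\le c\delta^{\beta/2}\|\partial_{\beta/2}v\|_2$. This is trivial if $\delta>c_0$. Otherwise, take the largest $n$ with $2^n\delta\le c_0$. On $\mathcal C$ we have $\sigma_nv=-\sum_{j>n}\tau_jv$. Proposition 2.1(b),(c) gives
$$
\|\sigma_nv\|_2=\Big(\sum_\xi W_\xi|\sigma_nv(\xi)|^2\Big)^{1/2}\le c\sum_{j>n}2^{(j-n)q/2}\|\tau_jv\|_2\le c2^{-n\beta/2}\|\partial_{\beta/2}v\|_2 .
$$
The same bound holds for $v-\sigma_nv$, and (4.5) follows.

Since $B(\phi(\xi\cdot\circ),v)=\delta^\beta v(\xi)$, every network with centers $\mathcal C$ is $B$-orthogonal to the functions vanishing on $\mathcal C$. Put $v=wE_\phi f$. Both $v$ and $wv$ vanish on $\mathcal C$, so
$$
B(w^{-1}v,wv)=B(f,wv)=B(w^{-1}(wg),wv)+\delta^\beta\langle wF,v\rangle .
$$
If $w=1$, the left side is at least $c|||v|||^2$ by (4.5), and the right side is at most $c(|||wg|||+\delta^\beta\|wF\|_2)|||v|||$. By Lemma 4.1, both statements remain true for $w=\omega_x^{\pm1}$ when $\phi$ is regular and $K$ is large enough. $\square$

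**Proof of Theorem 3.1.** Fix $K$ as in Proposition 4.1. Since $\omega_x(x)=1$, (4.1) and (4.3) give
$$
|E_\phi(g+\phi*F)(x)|\le c\delta^{-q/2}\big(|||\omega_xg|||+\delta^\beta\|\omega_xF\|_2\big). \tag{4.6}
$$
Suppose that $t\ge1/2$ and $\delta^i\|\nabla^ig\|_\infty\le ct^i$ for $0\le i\le2m$. Then (4.1) and (4.2) show that $|||\omega_xg|||\le c\delta^{q/2}t^{\beta/2}$. Therefore
$$
\|E_\phi g\|_\infty\le ct^{\beta/2}. \tag{4.7}
$$

Let $b_\xi$, $\xi\in\mathcal C$, be smooth functions supported in the disjoint caps of radius $\eta/3$ about the sites, with $b_\xi(\xi)=1$ and $|\nabla^ib_\xi|\le c\eta^{-i}$. If $|f|\le1$ on $\mathcal C$, then $g=\sum_\xi f(\xi)b_\xi$ has the same interpolant as $f$. Applying (4.7) with $t=\rho\ge1/2$ proves (a).

Taking $g=0$ in (4.6) gives (3.1) for $p=\infty$. The operator $F\mapsto E_\phi(\phi*F)$ has the continuous kernel
$$
\phi(x\cdot y)-\sum_\xi\chi_\xi(x)\phi(\xi\cdot y).
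$$
This kernel is symmetric, because the interpolation matrix is symmetric. Schur's test now gives (3.1) for all $p$.

By (3.1) and (2.4),
$$
\|E_\phi\tau_jf\|_p\le c(2^j\delta)^\beta\|\tau_jf\|_p . \tag{4.8}
$$
We use this when $2^j\delta\le1$. When $2^j\delta>1$, Bernstein's inequality and (4.7) give
$$
\|E_\phi\tau_jf\|_\infty\le c(2^j\delta)^{\beta/2}\|\tau_jf\|_\infty .
$$
Summation with (2.2) completes the proof of (b).

Finally, let $\rho\le\rho_0$. Since $\chi_\xi=b_\xi-E_\phi b_\xi$, estimate (4.3) with $w=\omega_\xi^{-1}$ gives $\|\omega_\xi^{-1}\chi_\xi\|_2\le c\delta^{q/2}$. By the Schwarz inequality, $\|\chi_\xi\|_1\le c\delta^q$. Together with (a) and the Riesz–Thorin theorem, this yields
$$
\|I_\phi f\|_p\le c\delta^{q/p}\|f\|_{\ell^p(\mathcal C)} .
$$
Proposition 2.1(b) then shows that $\|E_\phi\tau_jf\|_p\le c(2^j\delta)^{q/p}\|\tau_jf\|_p$ for $2^j\delta>1$. Combining this with (4.8) and (2.2) proves (3.2). $\square$

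We now prepare the proofs of Theorems 3.2 and 3.3. Assume the hypotheses of Theorem 3.2, let $\rho\le\rho_0$, and put
$$
\psi=\phi-G,\qquad M_j=1+2^{j\beta}\|\tau_j\psi\|_1 .
$$
Note that $\phi$ has order $\beta$. Decreasing $s$ if necessary, we may assume that $s\le q/2$. By (2.3), (3.4) and Parseval's identity,
$$
M_j\sim1+2^{j\beta}\|\tau_j\phi\|_1,\qquad M_j\le c2^{j(q/2-s)},\qquad \|\tau_j\psi\|_\infty\le c2^{j(q-\beta)} . \tag{4.9}
$$

The function $g=\sum_\xi f(\xi)b_\xi$ satisfies
$$
|||g|||\le c\delta^{q/2}\|f\|_{\ell^2(\mathcal C)} . \tag{4.10}
$$
Together with (4.1) and the unweighted case of (4.3), this gives $\Lambda(\phi,\mathcal C)\le c\sqrt N$. Hence only small $\delta$ need to be considered. In what follows, $n\ge3$ is any integer with $c_1\le2^n\delta\le c_0$, where $c_1>0$ is fixed. Constants may depend on $c_1$.

The first part of the next lemma uses the fact that a zonal function is constant along circles of latitude. The second is a diagonal dominance argument of the kind used in [11].

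**Lemma 4.2.** (a) *For $j\ge n-2$ and $x\in\mathbb S^q$,*
$$
\sum_{\xi\in\mathcal C}|\tau_jG(x\cdot\xi)|\le c2^{j(q-\beta)},\qquad \sum_{\xi\in\mathcal C}|\tau_j\psi(x\cdot\xi)|\le c2^{j(q-\beta)}\big(1+2^{(n-j)(q-1)}M_j\big). \tag{4.11}
$$

(b) *There is an integer $i_0\ge1$, independent of $n$, such that every network $v=\sum_\xi a_\xi G(\xi\cdot\circ)$ satisfies*
$$
\max_\xi|a_\xi|\le c2^{j(\beta-q)}\|\tau_jv\|_\infty,\qquad j\ge n+i_0 . \tag{4.12}
$$

**Proof.** Let $\Psi$ be a polynomial of degree at most $2^{j+1}$, and let $Y(\theta)=\Psi(\cos\theta)\sin^{q-1}\theta$. Divide $[0,\pi]$ into $2^n$ equal intervals $Q$, and group the sites according to the interval containing $d(x,\xi)$.

The two end intervals account for boundedly many sites. On any other $Q$, the function $\sin\theta$ varies by a bounded factor, and the number of corresponding sites is at most $c(2^n\sin\theta)^{q-1}$. Bernstein's inequality in $L^1$ for the trigonometric polynomial $Y$ gives
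$$
\sum_Q\max_Q|Y|\le c2^n\int_0^\pi|Y|+\int_0^\pi|Y'|\le c2^j\|\Psi\|_1 .
$$
Therefore
$$
\sum_\xi|\Psi(x\cdot\xi)|\le c\|\Psi\|_\infty+c2^{j+n(q-1)}\|\Psi\|_1 .
$$
Together with (2.3) and (4.9), this proves (a).

For (b), evaluate $\tau_jv$ at a site $\zeta$ where $|a_\zeta|$ is largest. By (2.3), the diagonal term has modulus at least $c2^{j(q-\beta)}|a_\zeta|$. The remaining terms total at most $c2^{j(q-\beta)}(2^j\eta)^{-q-1}|a_\zeta|$. The diagonal term dominates when $j-n$ is large. $\square$

To compare the two interpolation operators, write $I_Gf=\sum_\xi a_\xi G(\xi\cdot\circ)$ and define
$$
Tf=\sum_\xi a_\xi\psi(\xi\cdot\circ)=\psi*D_GI_Gf .
$$

**Lemma 4.3.** *For every continuous $f$,*
$$
\|I_\phi f-I_Gf-E_GTf\|_\infty\le c\delta^{2s}\|f\|_{\ell^2(\mathcal C)} . \tag{4.13}
$$

**Proof.** The function $I_Gf+Tf$ is a network with activation function $\phi$, so $E_\phi$ annihilates it. Since $I_\phi I_Gf=I_\phi f$, this gives $I_\phi=I_G+E_\phi T$, or equivalently $E_\phi=E_G-E_\phi T$. Substituting the second identity into the first, we obtain
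$$
I_\phi=I_G+E_GT-E_\phi T^2 .
$$

In this proof only, put
$$
|u|_\gamma^2=\sum_\ell\min(1,\delta(\ell+1))^{2\gamma}\,|||u_\ell|||^2 .
$$
These norms decrease with $\gamma$. Split $u$ into the degrees with $\delta(\ell+1)\le1$ and the remaining degrees. Applying (4.3) with $w=1$ to this decomposition gives
$$
|E_\phi u|_0+|E_Gu|_0\le c|u|_\beta .
$$
In particular, $I_G$ is uniformly bounded in $|\cdot|_\gamma$ for $0\le\gamma\le\beta$.

Since $|\hat\psi(\ell)/\hat G(\ell)|\le c(\ell+1)^{-s}$, it follows that $|Tu|_{\gamma+s}\le c\delta^s|u|_\gamma$ for these $\gamma$. Take $g$ as in (4.10). Then $Tf=Tg$ and $2s\le q<\beta$, so
$$
|||E_\phi T^2f|||\le c|T^2g|_{2s}\le c\delta^{2s}|||g|||\le c\delta^{2s+q/2}\|f\|_{\ell^2(\mathcal C)} .
$$
Now use (4.1). $\square$

The following proposition bounds the Lebesgue constant from both sides.

**Proposition 4.2.** *Write $\Lambda=\Lambda(\phi,\mathcal C)$. Then*
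$$
\Lambda\le c\Big(2^{n(q/2-2s)}+\sum_{j\le n}2^{(j-n)\beta}M_j+\sum_{j>n}2^{(n-j)(\beta-1)}M_j\Big). \tag{4.14}
$$
*Conversely, suppose that $\|P\|_\infty\le1$ and that $P_\ell=0$ unless $2^{n-2}<\ell<2^{n+2}$. Then, for every $i\ge i_0$,*
$$
2^{n\beta}\|(\tau_n\psi)*P\|_\infty\le c2^{-i(q-1)}M_{n+i}+c2^{i(\beta-q)}\Big(\Lambda+2^{n(q/2-2s)}\|P\|_1^{1/2}\Big), \tag{4.15}
$$
*where $c$ is independent of $i$.*

**Proof.** Let $\|f\|_\infty\le1$. By Theorem 3.1, $\|I_Gf\|_\infty\le c$. By (4.12) with $j=n+i_0$, the coefficients of $I_Gf$ are at most $c2^{n(\beta-q)}$ in modulus.

For $j\le n$ we have $\tau_jTf=(\tau_j\psi)*D_G\sigma_{j+1}I_Gf$. Hence (2.4) and (4.8) give
$$
\|E_G\tau_jTf\|_\infty\le c2^{(j-n)\beta}M_j .
$$
For $j>n$, the boundedness of $E_G$ in the uniform norm and (4.11) give
$$
\|E_G\tau_jTf\|_\infty\le c2^{(n-j)(\beta-q)}+c2^{(n-j)(\beta-1)}M_j .
$$
Sum these estimates and use (4.13), noting that $M_n\ge1$. This proves (4.14).

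For (4.15), take the weights of Proposition 2.1(c). Let $\mu$ be the measure with mass $a_\xi=2^{n\beta}W_\xi P(\xi)$ at each site $\xi$. By Proposition 2.1(b),(c),
$$
\max_\xi|a_\xi|\le c2^{n(\beta-q)},\qquad \sum_\xi|a_\xi|\le c2^{n\beta}\|P\|_1 .
$$
Exactness of the quadrature formula implies that $\mu$ and $2^{n\beta}P$ have the same components of degree at most $2^{n+3}$. Thus the network $u=G*\mu$ satisfies
$$
u=2^{n\beta}\sum_{|j-n|\le2}(\tau_jG)*P+\sum_{j>n+2}(\tau_jG)*\mu .
$$
From (2.3) and (4.11) we obtain $\|u\|_\infty\le c$ and $\|u\|_{\ell^1(\mathcal C)}\le c2^{nq}\|P\|_1$. Consequently,
$$
\|u\|_{\ell^2(\mathcal C)}\le c2^{nq/2}\|P\|_1^{1/2}.
$$

Put $U=Tu=\psi*\mu$ and $v=I_GU$. Since $I_Gu=u$ and $\Lambda\ge1$, Lemma 4.3 gives
$$
D:=\|U-v\|_\infty\le c\big(\Lambda+2^{n(q/2-2s)}\|P\|_1^{1/2}\big).
$$
Because $v$ is a network with activation function $G$, the two parts of Lemma 4.2 show that
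$$
\|\tau_nv\|_\infty\le c2^{i(\beta-q)}\|\tau_{n+i}v\|_\infty .
$$
On the other hand, (4.11) shows that
$$
\|\tau_{n+i}U\|_\infty\le c2^{-i(\beta-q)}\big(1+2^{-i(q-1)}M_{n+i}\big).
$$
The operators $\tau_j$ are uniformly bounded, so these estimates combine to give
$$
\|\tau_nU\|_\infty\le c2^{i(\beta-q)}D+c+c2^{-i(q-1)}M_{n+i}.
$$
Since $\tau_nU=2^{n\beta}(\tau_n\psi)*P$, this proves (4.15). $\square$

**Proof of Theorem 3.2.** By (4.9), condition (a) is equivalent to $M_j\le c2^{j\kappa}$. Since $\kappa\le q/2<\beta-1$, (4.14) shows that (a) implies (b). Clearly (b) implies (c).

Assume (c), and put $\kappa_1=q/2-s<q-1$. If $\kappa\ge\kappa_1$, then (a) follows from (4.9). Suppose that $\kappa<\kappa_1$. For a suitable fixed $m_0$ and all large $n$, Proposition 4.2 applies to $\mathcal C_{n+m_0}$. Fix $x_0\in\mathbb S^q$ and take
$$
P=c(\tau_{n-1}+\tau_n+\tau_{n+1})\operatorname{sgn}\big(\tau_n\psi(x_0\cdot\circ)\big),
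$$
with $c$ chosen so that $\|P\|_\infty\le1$. Then $(\tau_n\psi)*P(x_0)=c\|\tau_n\psi\|_1$.

Since $q-1>\kappa_1$, we can fix $i$ so large that (4.15) gives
$$
M_n\le\tfrac12\,2^{-i\kappa_1}M_{n+i}+c2^{n\kappa}
$$
for all large $n$. Iterating $r$ times, we get
$$
M_n\le2^{-r}2^{-ri\kappa_1}M_{n+ri}+2c2^{n\kappa}.
$$
By (4.9), the first term tends to zero as $r\to\infty$. This proves (a).

It remains to prove (3.5) when $s\ge q/4$ and $M_j\le c$. We use the identity
$$
\frac1{\hat\phi}=\frac1{\hat G}-\frac{\hat\psi}{\hat G^2}+\frac{\hat\psi^2}{\hat G^2\hat\phi}.
$$
On the range of $\tau_j$, the first two multipliers have uniform operator norm at most $c2^{j\beta}$, by (2.4) and the bound on $M_j$. The third is $O((\ell+1)^{\beta-2s})$. By Parseval's identity and Nikolskii's inequality, its norm there is at most $c2^{j(\beta-2s+q/2)}\le c2^{j\beta}$.

Let $\|\partial_\gamma f\|_\infty=1$ with $0<\gamma<\beta$. By (2.2) and the preceding bounds, $P=D_\phi\sigma_nf$ satisfies $\|P\|_\infty\le c2^{n(\beta-\gamma)}$. As in [10], let $\mu$ have mass $W_\xi P(\xi)$ at $\xi$. Exactness gives
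$$
\phi*\mu=\sigma_nf+\sum_{j>n+2}(\tau_j\phi)*\mu .
$$
By (2.2) and (4.11), $\|f-\phi*\mu\|_\infty\le c2^{-n\gamma}$. Since $E_\phi$ annihilates $\phi*\mu$ and the Lebesgue constants are bounded, (3.5) follows. $\square$

**Proof of Theorem 3.3.** Let $\beta=q+2k+1$, and write $t_0=\cos\theta_0=1-r_0^2/2$ with $0<\theta_0<\pi$.

The function $\Phi(x)=\mathcal W_{d,k}(|x|/r_0)$ is positive definite on $\mathbb R^{q+1}$, so its Fourier transform is nonnegative and not identically zero. By [14],
$$
\hat\phi(\ell)=c\int_0^\infty t\,\hat\Phi(t)J_{\ell+\lambda}(t)^2\,dt,
$$
where $J_{\ell+\lambda}$ is the Bessel function. Hence all the coefficients of $\phi$ are positive.

Let $G_0(t)$ be the odd part of the polynomial piece of $\mathcal W_{d,k}$, evaluated at $\sqrt{2-2t}/r_0$. It is a finite combination of the functions $(1-t)^{i+1/2}$ with $i\ge k$, and the term $i=k$ is present. By (3.3), $\ell^\beta\hat G_0(\ell)$ has a complete asymptotic expansion with a nonzero leading term. Moreover,
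$$
\phi(t)-G_0(t)=(t-t_0)_+^\nu g_1(t)+g_2(t), \tag{4.16}
$$
where $\nu$ is given by (3.6). Here $g_1,g_2\in C^\infty[-1,1]$, the support of $g_1$ lies in $(-1,1)$, and $g_1(t_0)\ne0$.

The coefficients of $g_2$ decay rapidly. On compact subintervals of $(0,\pi)$, the Legendre polynomial for $\mathbb S^q$, normalized to equal $1$ at $1$, has a complete uniform expansion
$$
\ell^{-(q-1)/2}\operatorname{Re}\Big(e^{i\ell\theta}\sum_{r\ge0}a_r(\theta)\ell^{-r}\Big),
$$
with smooth $a_r$ and nonvanishing $a_0$; see [16, Section 8.21]. Integration by parts shows that the coefficients of (4.16) are
$$
\ell^{-\nu-(q+1)/2}\big(b\cos(\ell\theta_0+b')+O(1/\ell)\big),\qquad b\ne0. \tag{4.17}
$$
These are $O(\ell^{-\beta-s})$ with
$$
s=\nu+\frac{q+1}2-\beta=\lfloor d/2\rfloor-\frac{q-1}2\ge\frac12 .
$$
Since $\hat\phi>0$, the leading term of $\hat G_0$ is positive. Adding a polynomial to $G_0$ therefore gives a regular function $G$. The difference $\psi=\phi-G$ still has the form (4.16) and satisfies (4.17).

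Split $\psi=\psi_1+\psi_2$, where $\psi_1$ is the singular term of (4.16) multiplied by a smooth cutoff to $|\theta-\theta_0|\le2^{-j}$. For an integer $r$ with $2r>\nu+1$, and for $p=1,\infty$,
$$
\|\psi_1\|_p+2^{-2rj}\|(\Delta^*)^r\psi_2\|_p\le c2^{-j(\nu+1/p)} .
$$
Together with Proposition 2.1(a), this gives the first two of the estimates
$$
\|\tau_j\psi\|_1\le c2^{-j(\nu+1)},\qquad \|\tau_j\psi\|_\infty\le c2^{-j\nu},\qquad \|\tau_j\psi\|_2^2\ge c2^{-j(2\nu+1)} . \tag{4.18}
$$
The third holds for large $j$, by (4.17) and Parseval's identity, because $\cos^2(\ell\theta_0+b')$ has mean value $1/2$.

Observe that
$$
\beta-\nu-1=q-1-\lfloor d/2\rfloor=(q-1)/2-s .
$$
Hence $M_j\le c2^{j\kappa}$, and $s\ge1/2$ ensures that $\kappa\ge q/2-2s$. Theorem 3.2 gives $\Lambda\le c\delta^{-\kappa}$. If $\kappa=0$, then $s\ge q/4$, so (3.5) holds and the proof is complete.

Suppose that $\kappa>0$. Apply (4.15) to $P=c2^{n\nu}\tau_n\psi(x_0\cdot\circ)$. By (4.18), we can arrange that
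$$
\|P\|_\infty\le1,\qquad \|P\|_1\le c2^{-n},\qquad 2^{n\beta}(\tau_n\psi)*P(x_0)\ge c2^{n\kappa}.
$$
Therefore
$$
2^{n\kappa}\le c2^{-i(q-1-\kappa)}2^{n\kappa}+c2^{i(\beta-q)}\big(\Lambda+2^{n(\kappa-s)}\big).
$$
Since $\kappa<q-1$, a fixed large $i$ allows us to absorb the first term on the right. For large $n$, the last term can be absorbed as well. Thus $\Lambda\ge c2^{n\kappa}\sim N^{\kappa/q}$. $\square$

For the last theorem we work in $\mathbb R^q$, with $q\ge3$ odd and $\hat f(z)=\int f(x)e^{-ix\cdot z}\,dx$. Let $\Phi(x)=\mathcal W_{q,k}(|x|)$ and $\beta=q+2k+1$. It is known that
$$
\hat\Phi(z)\sim(1+|z|)^{-\beta},\qquad \hat\Phi(z)=|z|^{-\beta}\big(b_0+b_1\cos(|z|+b_2)+O(1/|z|)\big), \tag{4.19}
$$
with $b_1\ne0$; see [17, Theorem 10.35] and [3, Theorem 1]. The oscillating term comes from the edge of the support. It is as large as the main term because $\nu+(q+1)/2=\beta$. The two statements in (4.19) together imply that $b_0>|b_1|$.

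Put
$$
S(z)=\sum_{\mathbf m\in\mathbb Z^q}\hat\Phi(z+2\pi\mathbf m/\varepsilon).
$$
By Poisson summation, $S$ is a trigonometric polynomial, and by (4.19), $S\ge c\varepsilon^\beta$. Let $\mu$ be the summable measure on $\varepsilon\mathbb Z^q$ with $\hat\mu=\varepsilon^q/S$. Then $\chi=\Phi*\mu$ equals $1$ at the origin and $0$ at the other grid points. Since $\hat\chi\ge0$, we have $|\chi|\le1$.

**Lemma 4.4.** *For all sufficiently small $\varepsilon$, we have $\int_{|x|\le3}|\chi(x)|\,dx\ge c\varepsilon^{q/2}$.*

**Proof.** Put $r_{\mathbf m}(\zeta)=|\zeta+2\pi\mathbf m|$. Choose distinct nonzero indices $\mathbf m_1,\mathbf m_2$. Let $Q$ be a small closed ball that avoids both $2\pi\mathbb Z^q$ and the line through $-2\pi\mathbf m_1$ and $-2\pi\mathbf m_2$.

The Hessian of $r_{\mathbf m}$ is positive semidefinite, with kernel spanned by $\zeta+2\pi\mathbf m$. Hence $r=r_{\mathbf m_1}+r_{\mathbf m_2}$ has a positive definite Hessian on $Q$.

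For $\zeta\in Q$ and $t=(t_{\mathbf m})$ in the infinite torus, define
$$
y_{\mathbf m}=r_{\mathbf m}(\zeta)^{-\beta}(b_0+b_1\cos t_{\mathbf m}),\qquad F(\zeta,t)=y_{\mathbf 0}\Big/\sum_{\mathbf m}y_{\mathbf m}.
$$
The series converges uniformly, so $F$ is continuous. By (4.19), uniformly on $Q$,
$$
\varepsilon^{-q}\hat\chi(\zeta/\varepsilon)=F\big(\zeta,(r_{\mathbf m}(\zeta)/\varepsilon+b_2)_{\mathbf m}\big)+O(\varepsilon).
$$

Let $F^*(\zeta)$ be the mean of $F(\zeta,t)e^{-i(t_{\mathbf m_1}+t_{\mathbf m_2})}$ over the torus. We claim that $F^*>0$. Write
$$
F=y_{\mathbf 0}\int_0^\infty\exp\Big(-v\sum_{\mathbf m}y_{\mathbf m}\Big)dv .
$$
For each $v>0$, the mean of the integrand splits into a product. The factors belonging to $\mathbf m_1$ and $\mathbf m_2$ are the means of $e^{-vy_{\mathbf m}}\cos t_{\mathbf m}$, and each has the sign of $-b_1$. The remaining factor is positive. This proves the claim.

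A nontrivial finite linear combination of the $r_{\mathbf m}$ is real analytic on the connected set $\mathbb R^q\setminus2\pi\mathbb Z^q$. It is nonconstant, because it is not differentiable at some lattice point. Its gradient is therefore nonzero almost everywhere. It follows that $\exp(i\sum n_{\mathbf m}r_{\mathbf m}/\varepsilon)$ tends weakly to zero on $Q$ for every nonzero, finitely supported integer sequence $(n_{\mathbf m})$.

Let $\varphi\ge0$ be smooth, nonzero and supported in $Q$. Approximating $F$ uniformly by trigonometric polynomials in $t$ with continuous coefficients, we conclude that
$$
\int\varphi(\zeta)\,\varepsilon^{-q}\hat\chi(\zeta/\varepsilon)\,e^{-ir(\zeta)/\varepsilon}\,d\zeta\longrightarrow e^{2ib_2}\int\varphi F^*\ne0 .
$$
The left side equals $\varepsilon^{-q}\int\chi g_\varepsilon$, where
$$
g_\varepsilon(x)=\int\varphi(\zeta)e^{-i(x\cdot\zeta+r(\zeta))/\varepsilon}\,d\zeta .
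$$
By stationary phase, $|g_\varepsilon(x)|\le c\varepsilon^{q/2}$ for $|x|\le3$. Since $|\nabla r|\le2$, integration by parts gives $|g_\varepsilon(x)|\le c(\varepsilon/|x|)^{q+1}$ for $|x|\ge3$. Therefore
$$
\varepsilon^q\le c\varepsilon^{q/2}\int_{|x|\le3}|\chi|+c\varepsilon^{q+1},
$$
and the lemma follows. $\square$

**Proof of Theorem 3.4.** Define $\|u\|_\Phi^2=(2\pi)^{-q}\int|\hat u|^2/\hat\Phi$. By (4.19), this norm is equivalent to the Sobolev norm of the integer order $\beta/2>q/2$. Interpolation at a finite set is the orthogonal projection, in this norm, onto the span of the corresponding translates of $\Phi$. We have
$$
\|\chi\|_\Phi^2=(2\pi)^{-q}\int\hat\chi\hat\mu\le\max\hat\mu\le c\varepsilon^{q-\beta}.
$$

By (4.19), $\hat\Phi(z+y)\le c(1+|y|)^\beta\hat\Phi(z)$. Since $\Phi$ has compact support, $\hat\Phi$ is reproduced by convolution with a Schwartz function. Hence $|\nabla\hat\Phi|\le c\hat\Phi$. Both inequalities pass to $S$, and so
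$$
|\hat\mu(z+y)-\hat\mu(z)|\le c|y|(1+|y|)^\beta\hat\mu(z).
$$

Choose a smooth function $\theta$ supported in $[-1/2,1/2]^q$ with $\theta(0)=1$. For $L\ge5$, put $\mu_L=\theta(\circ/L)\mu$. The last inequality gives $|\hat\mu_L-\hat\mu|\le cL^{-1}\hat\mu$. Consequently,
$$
\|\chi-\Phi*\mu_L\|_\Phi\le cL^{-1}\varepsilon^{(q-\beta)/2},
$$
with $c$ independent of $L$ and $\varepsilon$.

Let $\xi$ be a grid point in $[-1,1]^q$, and let $\chi_\xi^L$ be its Lagrange function for the finite grid. This is the orthogonal projection of $\chi(\circ-\xi)$ onto a space that contains $(\Phi*\mu_L)(\circ-\xi)$. Thus $u=\chi(\circ-\xi)-\chi_\xi^L$ satisfies
$$
\|u\|_\Phi\le cL^{-1}\varepsilon^{(q-\beta)/2}.
$$
The function $u$ also vanishes at the grid points of $[-L,L]^q$. The Bramble–Hilbert lemma, applied on grid cubes of side $\beta\varepsilon$, gives
$$
\|u\|_{L^2([-4,4]^q)}\le c\varepsilon^{\beta/2}\|u\|_\Phi\le cL^{-1}\varepsilon^{q/2}.
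$$
For sufficiently large $L$, Lemma 4.4 now shows that $\int_{[-4,4]^q}|\chi^L_\xi|\ge c\varepsilon^{q/2}$. There are $\sim\varepsilon^{-q}$ such points $\xi$. The mean of the Lebesgue function over $[-4,4]^q$ is therefore at least $c\varepsilon^{-q/2}\sim\sqrt N$.

The upper bound is that of [5], and we recall its short proof. Data bounded by $1$ are interpolated by a sum $g$ of disjointly supported bumps with $\|g\|_\infty\le1$ and $\|g\|_\Phi\le c\varepsilon^{(q-\beta)/2}\sqrt N$. By the Bramble–Hilbert lemma, the interpolation error of $g$ on the cube is at most $c\varepsilon^{(\beta-q)/2}\|g\|_\Phi\le c\sqrt N$. $\square$
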